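# The Minimax Cost of a Second Censoring Variable in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression with a twice censored response when both censoring laws depend on a $d$-dimensional covariate. Suppose the conditional laws of the response and of the two censoring variables have Hölder smoothness $s$, $\alpha$ and $\beta$. We prove that the uncensored rate $n^{-s/(2s+d)}$ is attainable if and only if $\alpha+\beta\ge sd/(2s+d)$. Below this threshold we find the minimax rate, up to logarithms, whenever $s\le1$, $d\le2$ or $\alpha+\beta\le1/2$. Its exponent has infinitely many regimes, and can be close to half the second-order exponent known from causal inference. The estimator is built from Haar U-statistics. The lower bound uses compound Poisson priors that small clusters of observations cannot distinguish.

**Keywords.** Twice censoring, nonparametric regression, minimax rate, Haar wavelets, U-statistics, moment matching

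**2020 Mathematics Subject Classification.** Primary 62G08; Secondary 62N02, 62C20

## 1. Introduction

In the twice censoring model of Patilea and Rolin [11], a response $Y$ is censored on the right by $R$, and the result is censored on the left by $L$. A basic question is how much accuracy this costs when $Y$ is regressed on a covariate $X$.

Kebabi, Laroussi, and Messaci [7] proved consistency of least squares in this model. Douas, Laroussi, and Kharfouchi [4] used wavelets, and Douas and Kharfouchi [3] proposed a wavelet neural network, assuming $(L,R)$ independent of $(X,Y)$. Volgushev and Dette [16] allowed the censoring to depend on $X$. They localized the product-limit estimator in the manner of Beran [2], and obtained its limit law when the observed conditional distributions are twice differentiable in the covariate. These results do not say how much regularity of the censoring is needed, or what is possible without it.

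The question is a real one because there are two censoring variables. Pooling subjects with nearby covariates mixes their censoring laws. With right censoring alone, the mixture is again an independent censoring law, and pooling is harmless. With twice censoring, pooling makes $L$ and $R$ dependent, so the pooled data leave the model.

The present paper makes two contributions. First, we find the exact smoothness threshold above which twice censoring does not change the minimax rate. Second, we find the minimax exponent below the threshold, in a range that includes all $s\le1$ and all $d\le2$. It is the minimum of an explicit sequence $\rho_1,\rho_2,\dots$, where $\rho_k$ reflects the information in clusters of $k$ nearby observations.

The closest minimax results concern treatment effects. The threshold and the exponent $\rho_2$ have the form found by Kennedy, Balakrishnan, Robins, and Wasserman [8]; see Hou and Li [6] for uniform designs and Liu and Neykov [10] for global losses. We show that $\rho_2$ is in general unattainable under twice censoring, even with a known uniform design. Truncated multiresolution U-statistics go back to Kerkyacharian and Picard [9] and Robins et al. [12]. For mixture lower bounds see [13]. Matching moments on connected clusters of design points is used by Aronow and Lopatto [1]. Our main additional tools are the anchored statistics (4.5) and the priors of Section 4.5.

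Section 2 describes the model and Section 3 the assumptions. Section 4 contains the theorem and its proof. Section 5 illustrates the regimes, and Section 6 concludes.

## 2. Model, Reverse Hazards, and Haar Statistics

### 2.1. Regression model and twice censoring

Let $X\in[0,1]^d$ have density $\mu$. We observe $n$ independent copies of $O=(X,Z,A)$, where
$$Z=\max(\min(Y,R),L),\qquad A=\begin{cases}0,&L<Y<R,\\1,&L<R\le Y,\\2,&\min(Y,R)\le L.\end{cases}$$
Write $F_Y,F_R,G$ for the conditional distribution functions of $Y,R,L$ given $X=x$. Put
$$S_Y=1-F_Y,\qquad S_R=1-F_R,\qquad V=1-S_YS_R,\qquad \Lambda=-\log S_Y.$$
Censoring may hide both tails of $Y$. We therefore fix an observation window, normalized to $[0,1]$, and estimate
$$q(x)=\mathbb E[\max(0,\min(Y,1))\mid X=x]=\int_0^1S_Y(t\mid x)\,dt .$$

### 2.2. Reverse hazards

For a set $\mathcal A$ of labels, let $\mathcal T=(0,\infty)\times\mathcal A$. Define a function of $t\ge0$ and two measures on $\mathcal T$, all depending on $x$:
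$$p(t)=\mu(x)\mathbb P(Z\le t\mid x),\qquad \pi=\mu(x)\mathbb P((Z,A)\in\cdot\mid x),\qquad \gamma=\pi/p .$$
Put $\Gamma(t)=\gamma((t,\infty)\times\mathcal A)$. Under the assumptions below, $p=\mu GV$. We use two versions.

*Version I: $\mathcal A=\{0,1\}$.* Here $\gamma(dt,0)=S_R\,dF_Y/V$ and $\gamma(dt,1)=S_Y\,dF_R/V$ do not involve $L$. We have $V=e^{-\Gamma}$ and
$$\Lambda(t)=-\log(1-e^{-\Gamma(0)})+\int_0^t\frac{\gamma(du,0)}{e^{\Gamma(u)}-1}.\tag{2.1}$$

*Version II: $\mathcal A=\{2\}$.* Here $\gamma(dt,2)=dG/G$ involves only $L$. We have
$$G=e^{-\Gamma},\qquad p(0)=\mu G(0)F_Y(0),\qquad \mu\,\mathbb P(Z\in dt,A=0\mid x)=(\mu G-p)(t)\,\Lambda(dt).\tag{2.2}$$

### 2.3. Haar U-statistics

Let $\delta_0$ be the power of $2$ in $(n^{-1/d}/2,n^{-1/d}]$, and let $\delta_l=2^{-l}\delta_0$. Let $C_l(x)$ be the dyadic cube of side $\delta_l$ containing $x$. Write $\operatorname{avg}_Q$ for the Lebesgue average over $Q$.

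For a dyadic cube $Q$ of side at least $\delta_0$, levels $l_1\ge\dots\ge l_m\ge0$ and a bounded function $u$, consider the kernel
$$\mathcal K(O_1,\dots,O_m)=\operatorname{avg}_{x\in Q}\Big[u(x;O_1,\dots,O_m)\prod_{i=1}^m\delta_{l_i}^{-d}\mathbf 1\{X_i\in C_{l_i}(x)\}\Big].\tag{2.3}$$
Its average over all tuples of distinct observations is a *Haar U-statistic*.

## 3. Assumptions

For a Banach-valued function of $x$, the $C^s$ norm is the sum of the supremum norms of its derivatives of order less than $s$ and the $(s-\lceil s\rceil+1)$-Hölder seminorms of the highest ones. Measures carry the total variation norm, and functions of time the supremum norm. Fix $s,\alpha,\beta>0$, $c_0\in(0,1/6]$ and $C_0\ge2$. Put
$$a=\min(\alpha,\beta),\qquad b=\max(\alpha,\beta),\qquad r=a/b,\qquad\kappa=2+d/s .$$

**Assumption 1.** Given $X$, the variables $Y,L,R$ are independent and have no atoms.

**Assumption 2.** $R>0$, and $F_Y(0\mid x)$, $G(0\mid x)$, $S_Y(1\mid x)$, $S_R(1\mid x)$ and $\mu(x)$ are at least $c_0$ for all $x$.

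**Assumption 3.** As functions of $x$, the conditional laws of $Y$, $L$ and $R$ have norm at most $C_0$ in $C^s$, $C^\alpha$ and $C^\beta$, respectively. The unknown density satisfies $\|\mu\|_{C^a}\le C_0$.

*Remark 3.1.* No smoothness in time is assumed. We use Version I if $\alpha\le\beta$, and Version II otherwise. Then $p\ge c_0^3$. If $b\le s$, then $p$ and $\pi$ are bounded in $C^a$, while their ratio $\gamma$ is bounded in $C^b$.

Throughout, $n$ is large, and constants depend only on $d,s,\alpha,\beta,c_0,C_0$.

## 4. Main Theorem and Proof

Let
$$\mathcal R_n=\inf_{\hat q}\sup\big(\mathbb E\|\hat q-q\|_{L^2(\mu)}^2\big)^{1/2},$$
the supremum being over all laws satisfying Assumptions 1–3. Define
$$\rho_1=\frac1\kappa,\qquad \rho_2=\frac2{\kappa+\dfrac d{a+b}},\qquad \rho_{j+2}=\frac{j+2}{\kappa+\dfrac{(j+1-r)d}{ja+b}}\quad(j\ge1).$$
Let $\rho=\min_k\rho_k$. The minimum exists because $\rho_k\to\infty$.

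**Theorem 4.1.**

(i) *If $\alpha+\beta\ge sd/(2s+d)$, then $\mathcal R_n\asymp n^{-s/(2s+d)}$.*

(ii) *If $\alpha+\beta<sd/(2s+d)$, then $\rho_2<s/(2s+d)$ and $\mathcal R_n\ge n^{-\rho_2}(\log n)^{-C}$.*

(iii) *If $\alpha+\beta<sd/(2s+d)$ and $\rho\le1/d$, then*
$$n^{-\rho}(\log n)^{-C}\le\mathcal R_n\le n^{-\rho}(\log n)^C .$$
*The condition $\rho\le1/d$ holds whenever $s\le1$, $d\le2$ or $\alpha+\beta\le1/2$.*

*All lower bounds hold even if $X$ is known to be uniform.*

The threshold equals $d/\kappa$. The sufficient conditions in (iii) follow from $d\rho_1<\min(s,d/2)$ and $d\rho_2<2(a+b)$. We prove the upper bounds in Sections 4.2–4.3 and the lower bounds in Sections 4.4–4.6.

### 4.1. The exponents

**Lemma 4.2.** *Suppose $a+b<d/\kappa$. Put $T=d\rho$, $U=1-\kappa\rho$ and $w_j=T/(ja+b)$. Then $\rho_2<\rho_1$, $1<w_1<2$, and for all $j\ge1$,*
$$j(w_j-1)\le U,\qquad j(w_j-1)+\big((1-r)w_j-1\big)\le U.\tag{4.1}$$
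*If the least minimizer of $\rho_k$ is $j+2\ge3$, then the second inequality is an equality for this $j$, and $(1-r)w_j>1$.*

*Proof.* The hypothesis is equivalent to $\rho_2<\rho_1$, so $0<U<1$. Put $d_2=w_1-1$ and $d_{j+2}=(j+1-r)w_j-(j+1)$. For $k\ge2$, the inequality $\rho\le\rho_k$ reads $d_k\le U$, with equality exactly at the minimizers. Hence $w_1<2$. Also some $w_j$ exceeds $1$, so $w_1>1$.

Let $j\ge2$. If $jr\le j-1$, cross-multiplication gives $jw_j\le(j-r)w_{j-1}$. Otherwise $jr>1$, and
$$jw_j-w_1=\frac{(j-1)w_1}{1+jr}\le j-1.$$
Thus $j(w_j-1)\le\max(d_2,d_{j+1})$ for every $j\ge1$, which proves (4.1). If $j+2$ is the least minimizer, this maximum is strictly below $U=d_{j+2}$. This gives $(1-r)w_j>1$. ∎

### 4.2. Polynomial functionals of the reverse hazard

For the upper bound in (i), decrease $\alpha$ and $\beta$ proportionally until $a+b=d/\kappa$. This enlarges the model, up to the value of $C_0$. In this case put $\theta=\bar\theta=n^{-1/\kappa}$ and $U=0$.

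In case (iii), put $\theta=n^{-\rho}$, and let $\bar\theta$ denote $\theta$ times a sufficiently large power of $\log n$. Here $a+b<T\le1$.

In both cases $b<s$. Let $h\asymp\theta^{1/s}$ be a power of $2$. Then
$$nh^d\asymp n^U\theta^{-2}.\tag{4.2}$$

**Lemma 4.3.** *The Haar U-statistic with kernel (2.3) has variance at most*
$$C_m\|u\|_\infty^2\,(n|Q|)^{-1}\prod_{i\ge2}(n\delta_{l_i}^d)^{-1}.$$

*Proof.* Take $\|u\|_\infty=1$. By Hoeffding's variance formula [5], the variance is at most
$$C_m\sum_{S\ne\emptyset}n^{-|S|}\,\mathbb E\big[\mathbb E(\mathcal K\mid O_i,\,i\in S)^2\big].$$
The conditional expectation is bounded by a constant times $\operatorname{avg}_{x\in Q}\prod_{i\in S}\delta_{l_i}^{-d}\mathbf 1\{X_i\in C_{l_i}(x)\}$. This is a probability density in $(X_i)_{i\in S}$, bounded by $|Q|^{-1}\prod_{i\in S,\,i\ne\min S}\delta_{l_i}^{-d}$. The claim follows since $n\delta_l^d\le1$. ∎

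**Proposition 4.4.** *Fix $m$ and $\varepsilon>0$. Let $Q$ be a dyadic cube of side $\asymp h$, and let $\hat p$ be a given function of time with $\sup_{x\in Q}\|\hat p-p(\cdot\mid x)\|\le n^{-\varepsilon}$. Let $\Phi(\gamma)=\int u\,d\gamma^{\otimes m}$, with $u$ given and $|u|\le1$. There is an estimator $\hat I(\psi)$ of $I(\psi)=\operatorname{avg}_Q[\psi\mu\Phi(\gamma)]$, linear in $\psi$, such that*
$$|\mathbb E\hat I(\psi)-I(\psi)|\lesssim\bar\theta\,\|\psi\|_{C^a(Q)},\qquad \operatorname{Var}\hat I(\psi)\lesssim\bar\theta^2\|\psi\|_\infty^2 .$$

In the bias calculations we take $\|\psi\|_{C^a(Q)}\le1$.

*Proof in case (i).* On a dyadic cube $C\subset Q$ of side $\delta_0$, let $e(x)$ be a column basis of the polynomials of degree at most $b$, orthonormal for $\operatorname{avg}_C$. Put
$$\Sigma=\operatorname{avg}_C[ee^\top p],\qquad\gamma^C(x)=e(x)^\top\Sigma^{-1}\operatorname{avg}_C[e\pi].$$
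The matrix $\Sigma$ depends on time and has a uniformly bounded inverse. For fixed $p$, the map $\gamma\mapsto\gamma^C$ is bounded and reproduces polynomials. Hence $\|\gamma^C-\gamma\|\lesssim\delta_0^b$. Also $\operatorname{avg}_C[ep(\gamma^C-\gamma)]=0$.

We have
$$\Phi(\gamma^C)-\Phi(\gamma)=\int\phi\,d(\gamma^C-\gamma)+O(\delta_0^{2b}),$$
where the derivative $\phi$ is a bounded function on $\mathcal T$, of class $C^b$ in $x$. On $C$, the function $\psi\mu\phi/p$ is uniformly within $O(\delta_0^a)$ of a polynomial in $x$ of degree at most $b$. By orthogonality, replacing $\gamma$ by $\gamma^C$ on every $C$ changes $I(\psi)$ by $O(\delta_0^{a+b})=O(\theta)$.

Now replace $\Sigma^{-1}$ by $\hat p^{-1}\sum_{0\le i\le1/\varepsilon}(\mathrm{Id}-\Sigma/\hat p)^i$, at a cost $O(1/n)$. The result is the expectation of a sum of boundedly many Haar U-statistics, with all levels zero. Lemma 4.3 and (4.2) bound its variance.

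*Proof in case (iii).* **Step 1: expansion.** Put $\nu=\psi\mu$. Let $p_l,\pi_l,\nu_l$ be the averages of $p,\pi,\nu$ over $C_l(x)$, and let $\gamma_l=\pi_l/p_l$. Since $\gamma_l$ is a $p$-weighted average of $\gamma$, we have $\|\gamma_l-\gamma\|\lesssim\delta_l^b$. For $l\ge1$ put
$$\eta_l=\gamma_l-\gamma_{l-1},\qquad f_l=p_l-p_{l-1},\qquad v_l=\nu_l-\nu_{l-1}.$$
Put also $\eta_0=\gamma_0$, $f_0=p_0-\hat p$ and $v_0=\nu_0$. Then
$$\|\eta_l\|\lesssim\delta_l^b,\qquad\|f_l\|+|v_l|\lesssim\delta_l^a\quad(l\ge1),\qquad\|f_0\|\le n^{-\varepsilon}.\tag{4.3}$$
The *height* of level $l$ is the number $w(l)\ge1$ defined by $\delta_l=\delta_0^{w(l)}$.

A *monomial* is a function of $x$ of the form
$$v_{l_0}\int u'(z_1,\dots,z_m)\prod_e f_{k_e}(z_{i_e})\prod_{i=1}^m\eta_{l_i}(dz_i),\tag{4.4}$$
where $u'$ is known and bounded, and no $k_e$ exceeds $\max_{i\ge1}l_i$. Its *order* $\sigma$ is a sum over its factors of positive level: $\eta_l$ contributes $bw(l)$, while $f_l$ and $v_l$ contribute $aw(l)$.

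Call a monomial *negligible* if $\sigma>T$ or if it has more than $1/\varepsilon$ factors $f_0$. By (4.3), it is then $O(\theta)$, since $\delta_0^T\asymp\theta$. A non-negligible monomial has boundedly many factors.

Choose $J=O(\log n)$ with $\delta_J^a\le1/n$. Then $\nu\Phi(\gamma)=\nu_J\Phi(\gamma_J)+O(1/n)$, and $\nu_J\Phi(\gamma_J)$ is a sum of $(J+1)^{m+1}$ monomials.

**Step 2: anchors.** Consider a factor $\eta_l$, $l\ge1$, of a non-negligible monomial. Its *anchor* $l'$ is the least level below $l$ with
$$\sigma-(b-a)w(l)+bw(l')\ge T.$$
If there is none, put $l'=l-1$. Define
$$\tilde\eta_l=\frac{p_{l'}(\pi_l-\pi_{l-1})-\pi_{l'}f_l}{\hat p^2},\qquad\tilde\eta_0=\frac{\pi_0}{\hat p}.\tag{4.5}$$
Since $p_l\eta_l=\pi_l-\pi_{l-1}-f_l\gamma_{l-1}$, we have
$$\tilde\eta_l=\frac{p_{l'}p_l}{\hat p^2}\eta_l+\frac{p_{l'}f_l}{\hat p^2}(\gamma_{l-1}-\gamma_{l'}),\qquad\tilde\eta_0=\frac{p_0}{\hat p}\eta_0 .$$
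The term containing $\gamma_{l-1}-\gamma_{l'}$ is either zero or has norm $\lesssim\delta_l^a\delta_{l'}^b\le\delta_l^b\delta_0^{T-\sigma}$. Moreover $p_l/\hat p=1+\sum_{k\le l}f_k/\hat p$.

Replace every $\eta$ in the monomial by its $\tilde\eta$. The *modified* monomial differs from the original by $O(\theta)$ plus polylogarithmically many monomials with strictly more $f$-factors. Discard the negligible ones and repeat with the rest. The process stops after boundedly many rounds.

Thus, up to $O(\bar\theta)$, $I(\psi)$ is a sum of polylogarithmically many averages over $Q$ of modified non-negligible monomials. Each is a known polynomial in the cell averages $p_l,\pi_l,\nu_l$, linear in $\nu$. It is therefore estimated without bias by a sum of boundedly many Haar U-statistics. These use at most one observation for each factor, at no higher level, and one for each anchor. Their total is $\hat I(\psi)$.

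**Step 3: variance.** To a factor $\eta$ of positive level and height $w$, associate
$$w'=\min\{w,\ (T-\sigma+(b-a)w)/b\}.\tag{4.6}$$
Its anchor has height at most $\max(1,w')+O(1/\log n)$. By Lemma 4.3, each U-statistic has variance $\lesssim\|\psi\|_\infty^2\,n^{E_1+E_2}/(nh^d)$. Here $E_1$ is the sum of (height $-\,1$) over all factors except one highest factor, and $E_2=\sum(w'-1)_+$. By (4.2), it suffices to prove
$$E_1+E_2\le U.\tag{4.7}$$

If no $\eta$ has positive level, then $E_1=E_2=0$. Otherwise, select a highest $\eta$, of height $w$. We may assume that $v$ has height at most $w$: lowering it to $w$ preserves $E_1$, decreases $\sigma$ and does not decrease $E_2$.

Let $j$ be the number of other factors of positive level, and $W$ the sum of their heights. Then $W\le jw$ and $bw+aW\le T$. Hence $W\le jw_j$, and $E_1=W-j\le U$ by (4.1). We may therefore assume $E_2>0$.

*One $\eta$ has positive level.* By (4.6), $w'\le w$ and $bw'+aw+aW\le T$. If $j=0$, this gives $w'\le w_1$, which suffices.

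Let $j\ge1$ and $S=W+w'$, so that $E_1+E_2=S-j-1$. If $r\le j/(j+1)$, then $w\ge W/j$ and $W\le jw_j$ give
$$S\le T/b+\big(1-r(1+1/j)\big)W\le(j+1-r)w_j .$$
Otherwise $a>j(b-a)$. Using $w'\ge S-jw$ and $w\ge S/(j+1)$, we get
$$T\ge aS+(b-a)w'+aw\ge bS+\big(a-j(b-a)\big)w\ge\frac{(j+1)a+b}{j+1}S .$$
So $S\le(j+1)w_{j+1}$. In either case (4.1) gives (4.7).

*At least two $\eta$'s have positive level.* If $j\ge2$, then for each such $\eta$, of height $\tilde w$, we have $\sigma-(b-a)\tilde w\ge2a+b$. Since $T<2a+2b$, this forces $E_2=0$.

So $j=1$, and the two $\eta$'s have heights $w\ge W$. For both, (4.6) gives $(a+b)w'\le T-bW$. Hence
$$w'\le w_1-W/2\le1+(w_1-W)/2 .$$
As $W\le w_1$, we obtain $E_1+E_2\le(W-1)+(w_1-W)\le U$. ∎

### 4.3. The estimator and the upper bounds

Split the sample into three parts. At the cost of constants, assume each has size $n$. We construct $\hat q$ separately on each dyadic cube $Q$ of side $h$.

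**Pilot.** From the first part, form the empirical versions $\hat p,\hat\pi$ of $\operatorname{avg}_Qp$ and $\operatorname{avg}_Q\pi$. Put $\hat\Gamma(t)=\int_{(t,\infty)\times\mathcal A}d\hat\pi/\hat p$.

Apply Bernstein's inequality to the number of points in $Q$, and the Dvoretzky–Kiefer–Wolfowitz inequality given this number. With probability $1-O(n^{-2})$, $\hat p$ and the cumulative function of $\hat\pi$ are uniformly within $O(h^{\min(a,1)}+\sqrt{\log n/(nh^d)})$ of their true counterparts at every $x\in Q$. Integration by parts then gives, for some $\varepsilon>0$,
$$\sup_{x\in Q}\big(\|\hat p-p\|+\|\hat\Gamma-\Gamma\|\big)\le n^{-\varepsilon}.$$
We condition on such a pilot. The exceptional event contributes $O(n^{-2})$ to the squared risk, since $\hat q$ will lie in $[0,1]$ (we set it to zero where undefined).

Expand the nonlinear functions of $\Gamma$ in (2.1), or in $G=e^{-\Gamma}$, around $\hat\Gamma$ to order $\lceil1/\varepsilon\rceil$. In Version I this is legitimate because $\Gamma\ge-\log(1-c_0^2)$ on $[0,1]$. Up to $O(1/n)$, the result is a bounded linear combination of functionals covered by Proposition 4.4. So the proposition applies, uniformly in $t\in[0,1]$, with $\Phi=\Lambda(t)$ in Version I and $\Phi=G(t)$ in Version II. We apply it to the second part of the sample.

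**Local polynomial fit.** Divide $Q$ into a fixed number of equal dyadic subcubes. Let $\langle f\rangle$ be the column of averages of $f$ over them. Let $e(x)$ now be the row of monomials of degree less than $s$ in $(x-x_Q)/h$, where $x_Q$ is the centre of $Q$.

With enough subcubes, every polynomial of this degree keeps its sign, and half its supremum norm, on one of them. Hence, for every weight $\varpi\ge c_0^4$, the matrix $M=\langle\varpi e\rangle$ has least singular value at least a constant $2c_1>0$.

For an estimate $\hat M$, let $\hat M^+$ be its Moore–Penrose inverse if its least singular value is at least $c_1$, and zero otherwise. For any vectors $y,\hat y,\lambda$,
$$\hat M^+\hat y-\lambda=\hat M^+\{(\hat y-y)+(y-M\lambda)+(M-\hat M)\lambda\}-\lambda\mathbf 1\{\hat M^+=0\}.\tag{4.8}$$

Below, $M$ is estimated by empirical means and, where it involves $G$, by Proposition 4.4. Its entries then have standard deviation $O(\bar\theta)$ and bias $O(\bar\theta h^{-a})=o(1)$. By Chebyshev's inequality, $\mathbb P(\hat M^+=0)\lesssim\bar\theta^2$. By linearity in $\psi$, $(\hat M-M)\lambda$ is $O(\bar\theta)$ in $L^2(\mathbb P)$ whenever $e\lambda$ has bounded coefficients as a polynomial in $x-x_Q$.

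*Version I.* Take $M=\langle\mu e\rangle$ and $y=\langle\mu\Lambda(t)\rangle$, and estimate $y$ by Proposition 4.4. Let $e\lambda$ be the Taylor polynomial of $\Lambda(t\mid\cdot)$ at $x_Q$. Then $y-M\lambda=O(h^s)$. By (4.8), $e(x)\hat M^+\hat y$ estimates $\Lambda(t\mid x)$ with $L^2(\mathbb P)$ error $O(\bar\theta)$.

*Version II.* The same argument, with $M=\langle\mu G(0)e\rangle$ and the empirical version of $y=\langle p(0)\rangle$, estimates $F_Y(0\mid x)$. Next put
$$M(t)=\langle(\mu G-p)(t)\,e\rangle,\qquad y(dt)=\langle\mu\,\mathbb P(Z\in dt,A=0\mid\cdot)\rangle .$$
Let $\hat y(dt)$ be the empirical version of $y(dt)$ from the third part of the sample.

Write the Taylor polynomial of the measure $\Lambda(dt\mid\cdot)$ on $(0,1]$ as $e\lambda_t\,\mathfrak m(dt)$, where $\mathfrak m$ is the sum of the variation measures of its Taylor coefficients. Then $\mathfrak m$ has bounded mass, and each $e\lambda_t$ has bounded coefficients in $x-x_Q$. By (2.2), $y(dt)-M(t)\lambda_t\mathfrak m(dt)$ has total variation $O(h^s)$.

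Given the first two parts, $\int_0^t\hat M^+d(\hat y-y)$ is centred with variance $O(1/(nh^d))$. Integrating (4.8) and using Minkowski's inequality, we find that $e(x)\int_0^t\hat M^+d\hat y$ estimates $\Lambda(t\mid x)-\Lambda(0\mid x)$ with $L^2(\mathbb P)$ error $O(\bar\theta)$.

In both versions, truncate estimated hazards below at $0$ and estimated probabilities to $[0,1]$. Form $\hat S_Y$ from $S_Y=e^{-\Lambda}=(1-F_Y(0))e^{-(\Lambda-\Lambda(0))}$, and put $\hat q=\int_0^1\hat S_Y\,dt$. These maps are Lipschitz, so
$$\sup_x\mathbb E|\hat q(x)-q(x)|^2\lesssim\bar\theta^2.$$
This proves the upper bounds in (i) and (iii).

### 4.4. A submodel

From now on $X$ is uniform, and the auxiliary notation of Sections 4.2–4.3 is released. The conditional law of $Y$ is
$$(1-q(x))\,\mathrm{Unif}[-1,0]+q(x)\,\mathrm{Unif}[1,2].$$
If $L$ and $R$ have fixed laws, the data are a randomization of a binary regression sample. The minimax risk for binary regression over a $C^s$ ball around an interior constant is at least of order $n^{-s/(2s+d)}$ [14]. This completes (i).

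Now suppose $a+b<d/\kappa$, so that $b<s$. Fix an integer $K$. For $k\le K$, choose smooth functions $\zeta_k$ with disjoint compact supports in $(0,1)$, and smooth probability densities $\varpi_k$ supported where $\zeta_k=1$. We call $k$ a *slot*. Given functions $f_k(x)$ and $g_k(x)$, define for $t\in[0,1]$
$$H(t)=\tfrac12e^{2t-2}\Big\{1+\sum_k(f_k-1)\zeta_k(t)\Big\},\qquad E(t)=\exp\Big\{t-1-\sum_kg_k\int_t^1\varpi_k\Big\}.$$
If $\alpha\le\beta$, put $V=E/2$ and $G=H/V$. Otherwise put $G=E$ and $V=H/G$. Set
$$q=1-V(0)=1-(2e)^{-1}\exp\Big(\mp\sum_kg_k\Big),\tag{4.9}$$
with the minus sign in the first case.

Let $L$ have distribution function $G$ on $[0,1]$, with its remaining mass uniform on $[-1,0]$. Let $R$ have survival function $(1-V)/q$ on $[0,1]$, with its remaining mass uniform on $[1,2]$. These are probability laws satisfying Assumptions 1–3 provided
$$\|f_k-1\|_{C^a},\quad\|g_k\|_{C^b},\quad\Big\|\sum_kg_k\Big\|_{C^s}\quad\text{are sufficiently small}.\tag{4.10}$$
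Indeed, at $(f,g)=(1,0)$ the derivatives of $G$ and $V$ on $[0,1]$ are bounded below, and the four probabilities in Assumption 2 are at least $1/(2e)>1/6$.

On $\{Z\notin(0,1)\}$, the law of $(Z,A)$ does not depend on $(f,g)$. On $(0,1)$ only the labels $1$ and $2$ occur. Their subdensities sum to $\partial_tH$, and one of them is
$$H\,\partial_t\log E=H+\tfrac12e^{2t-2}\sum_kf_kg_k\varpi_k .$$
So, relative to its law at $(f,g)=(1,0)$, the conditional density of $(Z,A)$ is
$$1+\sum_k(f_k(x)-1)\,\ell_k(Z,A)+\sum_kf_k(x)g_k(x)\,\tilde\ell_k(Z,A),\tag{4.11}$$
with fixed bounded functions $\ell_k,\tilde\ell_k$. Under (4.10) it is at least $1/2$.

### 4.5. The priors

We use two constructions.

- The *pair construction* has $j=1$, $\varrho=\rho_2$ and $\delta'=\delta=n^{-\varrho/(a+b)}$. It proves (ii), and also (iii) when $\rho=\rho_2$.
- The *cluster construction* proves (iii) when the least minimizer is $j+2\ge3$. It has $\varrho=\rho$, $\delta=n^{-\varrho/(ja+b)}$ and $\delta'=\delta^{1-r}$. Here $ja+b=T/w_j<1$.

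Take $K=j+2$, and $h\asymp n^{-\varrho/s}$ with $1/h$ an integer. The definition of $\rho_2$ and Lemma 4.2 give, for some $\varepsilon>0$,
$$n\delta'^d\le n^{-\varepsilon},\qquad nh^d\,(n\delta^d)^j\,(n\delta'^d)\asymp n^{2\varrho},\tag{4.12}$$
where the factor $(n\delta'^d)$ in the second relation is omitted in the pair construction. Fix an integer $M_0>\max(1/\varepsilon,j+2)$, and put
$$\tau=(\log n)^{-2},\qquad\vartheta=\tau^{j+2}n^{-\varrho}.$$

Tile $[0,1]^d$ by cubes of side $h$, and fix one of them, $Q$. Let $0\le B\le1$ be a fixed nonzero smooth bump, rescaled to the middle half of $Q$. A smooth partition of unity at scale $\delta$ gives $B=\sum_c\varphi_c$, with $0\le\varphi_c\le1$.

Group the nonzero $\varphi_c$ into *blocks* $\mathcal C$ according to a grid of mesh $\delta'$. In the pair construction, blocks are singletons. For each block, take a smooth cutoff $\chi_{\mathcal C}$ at scale $\delta'$, equal to $1$ on the supports of its $\varphi_c$. The supports of the $\varphi_c$ have diameter $O(\delta)$ and bounded overlap. Those of the $\chi_{\mathcal C}$ have diameter $O(\delta')$, have bounded overlap, and lie in $Q$.

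**Lemma 4.5.** *Let $l\ge1$, and let $a_0,\dots,a_l>0$ have sum less than $1$. For each block there are random functions $\Psi_t$, supported in $\bigcup_{c\in\mathcal C}\operatorname{supp}\varphi_c$, with $\|\Psi_t\|_{C^{a_t}}\le C$ and*
$$\mathbb E\prod_{t=0}^l\Psi_t(x_t)=\delta^{a_0+\dots+a_l}\sum_{c\in\mathcal C}\min_t\varphi_c(x_t)\quad\text{for all }x_0,\dots,x_l .$$

*Proof.* For $y\in[0,1]$, expand $z\mapsto\mathbf 1\{z<y\}$ in its Haar series $\sum_I\Delta_I(y)s_I(z)$. For a dyadic interval $I$ of generation $i\ge0$, $s_I=\pm1$ on its two halves, and $\Delta_I$ is the tent on $I$ of height $1/2$. The constant term counts as generation $-1$, with $I=[0,1]$, $s_I=1$ and $\Delta_I(y)=y$.

The partial sums lie in $[0,1]$ and converge almost everywhere. Hence
$$\min_ty_t=\int_0^1\prod_t\mathbf 1\{z<y_t\}\,dz=\sum_{i_0,\dots,i_l\ge-1}\ \sum_I|I|\,\epsilon_I\prod_t\Delta_{I_t}(y_t).$$
Here $I$ runs over generation $\max_ti_t$, $I_t$ is its ancestor of generation $i_t$, and $\epsilon_I=\operatorname{avg}_I\prod_ts_{I_t}\in[-1,1]$.

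Fix $(i_t)$, and let $*$ be an index attaining the maximum. For $t\ne*$ take independent symmetric signs $\xi^t_{c,I}$, and put $\xi^*_{c,I}=\epsilon_I\prod_{t\ne*}\xi^t_{c,I_t}$. Define
$$u_t=\sum_{c\in\mathcal C}\ \sum_{I\text{ of generation }i_t}\xi^t_{c,I}\,\Delta_I\circ\varphi_c .$$
Then $\mathbb E\prod_tu_t(x_t)=\sum_{c,I}\epsilon_I\prod_t\Delta_{I_t}(\varphi_c(x_t))$. Each $u_t$ is bounded and has Lipschitz constant $O(2^{i_t}/\delta)$. So $(\delta2^{-i_t})^{a_t}u_t$ is bounded in $C^{a_t}$.

The remaining weights $|I|\,2^{\sum a_ti_t}$ are summable over $(i_t)$ because $\sum a_t<1$. Draw $(i_t)$ with probability proportional to its weight, and absorb the total weight into $\Psi_0$. ∎

A *configuration* is a list $(x_i,k_i)_{i\le M}$ of locations and slots, with $0\le M\le M_0$. We call a set of locations *bad* in the following cases.

- In the pair construction: some $\operatorname{supp}\chi_{\mathcal C}$ contains at least two of them.
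- In the cluster construction: for some block $\mathcal C$ and $c\in\mathcal C$, $\operatorname{supp}\varphi_c$ contains at least $j+1$ of them and $\operatorname{supp}\chi_{\mathcal C}$ contains at least $j+2$.

An *increment* for $\mathcal C$ is a family $(f_k,g_k)_{k\le K}$, equal to $(1,0)$ off $\operatorname{supp}\chi_{\mathcal C}$, such that $\sum_kg_k=0$ and $\|f_k-1\|_{C^a}+\|g_k\|_{C^b}\le C\tau$.

**Lemma 4.6.** *For each block there is a signed measure $\nu_{\mathcal C}$ on increments, of bounded total variation, with the following property. For every configuration and every $S\subset\{1,\dots,M\}$,*
$$\int\prod_{i'\le M}f_{k_{i'}}(x_{i'})\prod_{i'\in S}g_{k_{i'}}(x_{i'})\,d\nu_{\mathcal C}=\begin{cases}0,&|S|\ne1,\\ D_i^{\mathcal C}-\vartheta\mathbf 1\{k_i=1\}\sum_{c\in\mathcal C}\varphi_c(x_i),&S=\{i\}.\end{cases}\tag{4.13}$$
*Here $|D^{\mathcal C}_i|\lesssim\vartheta$, and $D_i^{\mathcal C}=0$ unless the locations are bad.*

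*Proof.* A count vector $N\in\mathbb Z_+^K$ with total $|N|\le j+1$ has an empty slot. Let $\iota(N)\in\mathbb R^K$ be the unit vector of the first empty slot. Write $(N)_m=\prod_kN_k(N_k-1)\cdots(N_k-m_k+1)$. Newton interpolation gives vectors $v_m\in\mathbb R^K$ such that
$$P(N)=\sum_{|m|\le j}v_m(N)_m,\qquad\tilde P(N)=\sum_{|m|\le j+1}v_m(N)_m$$
equal $\iota(N)$ for $|N|\le j$ and $|N|\le j+1$, respectively. The vector $v_0$ is the first unit vector. For $m\ne0$, $v_m$ is a multiple of a finite difference of $\iota$, so its coordinates sum to zero.

Fix a finitely supported signed measure $\varsigma$ on $[0,1]$ with $\int\lambda^i\,d\varsigma=\mathbf 1\{i=1\}$ for $0\le i\le M_0$. It exists by invertibility of the Vandermonde matrix.

Given $m$ with $|m|=l\ge1$, list slots $k'_1,\dots,k'_l$, with slot $k$ occurring $m_k$ times. Given functions $\Psi_0,\dots,\Psi_l$, put
$$g_k=\tau\lambda_0v_{m,k}\Psi_0,\qquad f_k=1+\tau\sum_{t\ge1:\,k'_t=k}\lambda_t\Psi_t .$$
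Integrate the product in (4.13) against $\varsigma^{\otimes(l+1)}$. This extracts the coefficient of $\lambda_0\cdots\lambda_l$. The result is zero if $|S|\ne1$. For $S=\{i\}$ it is
$$\tau^{l+1}v_{m,k_i}\Psi_0(x_i)\sum_{i_1,\dots,i_l\text{ distinct}}\ \prod_{t=1}^l\Psi_t(x_{i_t})\mathbf 1\{k_{i_t}=k'_t\},\tag{4.14}$$
where an $i_t$ may equal $i$.

*Pair construction.* Use only $l=1$, with $\Psi_0=\delta^b\varphi_c$ and $\Psi_1=\delta^a\chi_{\mathcal C}$. Multiply each resulting measure by $\vartheta/(\tau^2\delta^{a+b})\le1$, and sum over $m$. Then (4.13) holds with
$$D_i^{\mathcal C}=\vartheta\varphi_c(x_i)P(N)_{k_i},\qquad N_k=\sum_{i':\,k_{i'}=k}\chi_{\mathcal C}(x_{i'}).$$
If the locations are not bad and $\varphi_c(x_i)\ne0$, then $N$ is the unit vector of slot $k_i$. Hence $P(N)_{k_i}=0$.

*Cluster construction.* For $1\le l\le j$, draw the $\Psi_t$ from Lemma 4.5 with exponents $(b,a,\dots,a)$. Multiply the resulting measure by $\vartheta/(\tau^{l+1}\delta^{la+b})\le1$.

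For $l=j+1$, take $\Psi_0=\delta'^b\chi_{\mathcal C}$, and draw $\Psi_1,\dots,\Psi_{j+1}$ from Lemma 4.5 with all exponents $a$. This is allowed because $(j+1)a\le ja+b<1$. No multiplier is needed, since $\tau^{j+2}\delta'^b\delta^{(j+1)a}=\vartheta$.

Sum these measures over $m$. Put $N_k^{c,z}=\#\{i':k_{i'}=k,\ \varphi_c(x_{i'})>z\}$. Averaging (4.14) and writing each minimum as an integral of indicators gives (4.13) with
$$D_i^{\mathcal C}=\vartheta\sum_{c\in\mathcal C}\int_0^1\Big[\mathbf 1\{\varphi_c(x_i)>z\}P(N^{c,z})+\chi_{\mathcal C}(x_i)(\tilde P-P)(N^{c,z})\Big]_{k_i}dz .$$
Only boundedly many $c$ contribute, so this is $O(\vartheta)$.

Suppose the locations are not bad. Then $|N^{c,z}|\le j+1$.

If $|N^{c,z}|\le j$, the second term vanishes. So does the first, because $\varphi_c(x_i)>z$ implies that slot $k_i$ is occupied.

If $|N^{c,z}|=j+1$, the counted points are the only ones in $\operatorname{supp}\chi_{\mathcal C}$. For a counted point the integrand is $\tilde P(N^{c,z})_{k_i}=0$. For any other point both terms vanish. ∎

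We now define two priors on $Q$. Write $\nu_{\mathcal C}=\nu^+_{\mathcal C}-\nu^-_{\mathcal C}$. Independently for each block, draw a Poisson process of increments. Its intensity is $\nu^-_{\mathcal C}$ under prior $0$ and $\nu^+_{\mathcal C}$ under prior $1$, and it is conditioned to have at most $\log n$ points. Let $f_k$ be the product, and $g_k$ the sum, of the corresponding components of all increments. Under prior $1$, also add $\vartheta B$ to $g_1$.

Then $\sum_kg_k$ equals $0$ under prior $0$ and $\vartheta B$ under prior $1$. At any two points, only $O(\log n)$ increments are active, each of norm $O(\tau)$. Since $C^a$ is a Banach algebra, $\tau\log n\to0$ and $\vartheta h^{-s}\to0$, condition (4.10) holds on $[0,1]^d$. This is so whichever prior is used in each cube.

### 4.6. The lower bounds

First omit the conditioning of the Poisson processes. Introduce commuting symbols $\epsilon_i$ with $\epsilon_i^2=0$. For a configuration in $Q$ and $\omega\in\{0,1\}$, let
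$$\mathcal M_\omega=\mathbb E_\omega\prod_{i\le M}f_{k_i}(x_i)\big(1+\epsilon_ig_{k_i}(x_i)\big),$$
where $\mathbb E_\omega$ refers to prior $\omega$. The product is multiplicative over increments. Each $\nu_{\mathcal C}$ has total mass zero, by (4.13) with $M=0$. The exponential formula for Poisson processes and (4.13) therefore give
$$\mathcal M_1=\mathcal M_0\exp\Big(\sum_{\mathcal C}\sum_i\epsilon_iD_i^{\mathcal C}\Big).\tag{4.15}$$
The shift $\vartheta B$ has cancelled against the last term of (4.13).

Only boundedly many blocks meet the configuration. So the coefficients of $\mathcal M_0$ are bounded, and those of $\mathcal M_1-\mathcal M_0$ are $O(\vartheta)\mathbf 1\{\text{bad}\}$.

Restoring the conditioning changes the coefficients by $O(1/n)$. Indeed, each increment multiplies the sum of the absolute coefficients of the product by at most $2$. Also $\mathbb E[2^N;N>\log n]=O(1/n)$ for a Poisson variable $N$ of bounded mean.

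By (4.11), the joint mixture density of the responses at $M\le M_0$ locations is a bounded linear combination of such coefficients, for subsets of those locations. It is at least $2^{-M_0}$. Every set containing a bad set is bad. Hence the squared Hellinger distance between the two mixtures is at most
$$C\big(\vartheta^2\mathbf 1\{\text{bad}\}+n^{-2}\big).\tag{4.16}$$

Join two design points if they lie in a common $\operatorname{supp}\chi_{\mathcal C}$. Given the design, responses in different connected components are independent under either prior. By counting spanning trees, a component with more than $M_0$ points exists with probability $O(n(n\delta'^d)^{M_0})=o(1)$.

A union bound and (4.12) show that the expected number of bad components in $Q$ is $O(n^{2\varrho})$. Sum (4.16) over the components in $Q$. The expected total variation distance between the two conditional laws of the responses in $Q$ is then at most
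$$o(1)+C(\vartheta^2n^{2\varrho}+n^{-1})^{1/2}=o(1).$$

Finally, use prior $\omega_Q\in\{0,1\}$ independently in each cube $Q$. By (4.9), $\omega_Q$ determines $q$ on $Q$. The two possibilities are at squared $L^2(Q)$ distance $\gtrsim\vartheta^2h^d$. Changing one $\omega_Q$ changes the mixture law of the sample by $o(1)$ in total variation. Summing the two-point testing bounds over the $h^{-d}$ cubes, as in Assouad's lemma [15], gives $\mathcal R_n^2\gtrsim\vartheta^2$. This proves (ii) and the lower bound in (iii), and completes the proof of Theorem 4.1. ∎

## 5. Illustration of the Regimes

**Corollary 5.1.** *Let $s\le1$ or $d\le2$, and suppose $a+b<d/\kappa$. If $a\ge b/2$, the minimax exponent is $\rho_2$. If $b$ is fixed and $a\downarrow0$, the least minimizing index tends to infinity and the minimax exponent tends to $b/d$. In particular, infinitely many regimes occur.*

*Proof.* If $r\ge1/2$, then $(1-r)w_j<1$ for all $j$. By Lemma 4.2, the least minimizer is $2$.

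As $a\downarrow0$, each $\rho_k$ tends to $k/(\kappa+(k-1)d/b)$. Since $d/b>\kappa$, these limits decrease strictly in $k$ to $b/d$. Thus no fixed index remains a minimizer, and $\limsup\rho\le b/d$. Finally, $w_1>1$ gives $\rho>b/d$. ∎

In the same limit $\rho_2\to2b/(d+\kappa b)$, which is almost twice the true exponent when $b$ is small. Table 1 evaluates the formula in one example.

**Table 1.** Exponents for $d=s=1$ and $\beta=0.1$.

| $\alpha$ | $\min(\rho_1,\rho_2)$ | Minimax exponent | Cluster size $k$ |
|---|---|---|---|
| 0.3 | 0.333 | 0.333 | 1 |
| 0.1 | 0.250 | 0.250 | 2 |
| 0.02 | 0.176 | 0.167 | 3 |
| 0.01 | 0.165 | 0.147 | 4 |
| 0.001 | 0.155 | 0.116 | 9 |

*Remark 5.2.* Without left censoring, $G\equiv1$, and Version II of Section 4.3 uses only empirical means. It then attains $n^{-s/(2s+d)}$ with no smoothness of the law of $R$. The loss in Theorem 4.1 is therefore caused by the second censoring variable.

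## 6. Conclusion

Covariate-dependent twice censoring preserves the regression rate exactly when $\alpha+\beta\ge sd/(2s+d)$. Below this threshold the two smoothness indices matter separately. As the rougher censoring law loses all its smoothness, the rate is governed by ever larger clusters of observations.

The result concerns the response restricted to a window on which positivity holds, and it assumes smoothness of the whole conditional law of $Y$. The lower bound uses responses whose support has a gap, so rates below the threshold may be faster under a positive density assumption. Three questions remain open: (i) the exact exponent below the threshold when $\rho>1/d$; (ii) the logarithmic factors; (iii) adaptation to unknown $s,\alpha,\beta$.
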